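\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\perm}{perm}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\title{The Zero-One Price of the Moreau Envelope:\\
A Two-Thirds Law for Interpolating Linear Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Moreau envelope theory of \citet{zhou22} shows that, for suitable Gaussian covariances, the max-margin classifier fits noisy labels and still attains the best squared hinge risk. We ask what fitting the noise costs in misclassification error, and whether another loss, norm or covariance can avoid that cost. Suppose the labels come from a halfspace with unequal class probabilities and are flipped independently with a small probability $\eta$. We prove that, for \emph{every} dimension, covariance, norm and convex margin loss, a norm-regularized empirical risk minimizer with a free intercept that fits a constant fraction of the noise has excess error $\Omega(\eta^{2/3})$. Benign overfitting in the zero-one loss is therefore impossible for these methods, while the hinge loss achieves $O(\eta)$ when it does not overfit. The Euclidean max-margin classifier attains the order $\eta^{2/3}$ under the usual benign conditions, and we compute its leading constant. For arbitrary multi-index labels we show that its worst-case error is $(c_\star+o(1))(\OPT\log(1/\OPT))^{2/3}$, with $c_\star\approx 0.426$ explicit, and that no interpolator in our class improves on this by more than a constant factor.
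\end{abstract}

\section{Introduction}

A linear model with many weak features can use them to fit label noise without disturbing its predictions on new data. For regression, the covariances that allow this are well understood \citep{bartlett20,koehler21}. For classification, \citet{zhou22} and \citet{shamir22} found that under similar conditions the max-margin classifier behaves like the population minimizer of the squared hinge loss. The framework of \citet{zhou22} explains where that loss comes from. The training loss of an overfitted model controls the test value of its Moreau envelope, and the envelope of a hard margin constraint is a multiple of the squared hinge.

A classifier is usually judged by how often it is wrong, however. \citet{zhou22} show that minimizing the squared hinge risk also minimizes the error in single-index models without an intercept, and they note that this may fail once an intercept is present. In general, their comparison is that the error is at most the squared hinge risk. If a fraction $\eta$ of the labels is flipped, this bound has order $\eta^{1/3}$, whereas the best halfspace has error $\eta$.

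In this work, we determine what the passage to the envelope costs. The envelope of a loss that fits mislabeled points must grow quadratically on them, which gives each such point a large influence. Only the points near the decision boundary resist this influence, and the smoothness of the envelope limits their resistance. The balance between the two effects produces an error of order $\eta^{2/3}$.

Our main result is that changing the loss, the norm or the features does not help. For a Gaussian halfspace with unequal classes and uniformly random label flips, we prove an $\Omega(\eta^{2/3})$ lower bound on the excess error of every norm-regularized convex method that fits a constant fraction of the noise (Theorem~\ref{thm:rcn}). The sample size from which it holds does not depend on the dimension, the covariance or the norm. The loss and the regularization strength may be chosen after seeing the data. For small $\eta$, these classifiers are thus polynomially more sensitive to noise than the nearest neighbor rule, which also interpolates and has limiting excess error $\eta(1-2\eta)$ in fixed dimension \citep{cover67}. For adversarial labels the lower bound gains a factor $\log^{2/3}(1/\eta)$ (Theorem~\ref{thm:adv}). The Euclidean max-margin classifier attains both orders, and we find its leading constants (Theorem~\ref{thm:upper}).

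\section{Related Work}

The closest works are \citet{zhou22} and \citet{shamir22}, which identify the squared hinge loss as the implicit objective of max-margin classification and give cases where it is a good surrogate. Other positive results for Gaussian features \citep{montanari19,muthukumar21,donhauser22} concern decision boundaries through the origin, which is the one case our lower bound excludes. \citet{zhou23} extend the uniform convergence approach to square-root Lipschitz losses. Minimum-norm interpolation in non-Euclidean norms has recently been studied for regression by \citet{kur26} and \citet{barzilai26}. In Gaussian mixture models, \citet{lyu25} describe how overfitting harms a minority class under proportional scaling, and \citet{buna26} analyze early stopping with flipped labels. The effect we study is present for every scaling, including those in which the weak features contribute nothing to test predictions.

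It is well known that convex surrogates can be inconsistent under random label noise \citep{long10}. For Gaussian features and homogeneous halfspaces, \citet{diakonikolas20} show that minimizing a convex surrogate can incur error $\Omega(\OPT\sqrt{\log(1/\OPT)})$. The loss due to convexity alone is only logarithmic: \citet{ji22} prove $\tilde O(\OPT)$ for logistic regression, improving the $\tilde O(\sqrt{\OPT})$ of \citet{frei21}. Other efficient algorithms reach $O(\OPT)$ even with an intercept \citep{diakonikolas18}. For interpolating classifiers, \citet{chinot22} bound the error of the maximum $\ell_1$-margin classifier with exponent $1/3$ in the corrupted fraction, the same exponent that follows from \citet{zhou22}. We know of no earlier work that finds the exponent $2/3$ in this problem, or that gives a lower bound covering all norms, covariances and convex losses.

Our proof borrows several ideas. The use of both directions of the Gaussian minimax theorem with localized Gaussian widths, and the concavity of those widths, come from \citet{zhou22}. The Wasserstein form of the generalization bound appears, under proportional scaling, in \citet{montanari22}. The fact that projection in convex order is given by a contraction is known in weak optimal transport \citep[e.g.][]{gozlan20}. We need only an elementary finite version, which we prove.

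\section{Problem Formulation}\label{sec:model}

\paragraph{Data.} We use the multi-index model of \citet{zhou22} with binary labels. The features are $x\sim\cN(0,\Sigma)$ in $\R^d$, with $\Sigma$ invertible. There are vectors $w_1^*,\dots,w_k^*$, with the $\Sigma^{1/2}w_j^*$ orthonormal, such that the conditional law of $y\in\{\pm1\}$ given $x$ depends only on the indices $\langle w_j^*,x\rangle$. The \emph{label law} is the joint law of the indices and $y$. Given $n$ independent samples, a predictor $(w,b)$ has the margin vector $m(w,b)=(y_i(\langle w,x_i\rangle+b))_{i\le n}$ and the errors
\[
\widehat{\err}(w,b)=\frac1n\#\{i: m_i(w,b)\le0\},\qquad \err(w,b)=\Pr\big(y(\langle w,x\rangle+b)\le 0\big).
\]
We set $\OPT=\min_{w,b}\err(w,b)$, and write $\varphi$ and $\Phi$ for the standard normal density and distribution function.

When $k=1$ we write $t=\langle w_1^*,x\rangle$. Every prediction then has the form $at+a'g+b$, where $a'\ge0$ and $g$ is standard normal and independent of $(t,y)$. We call $a$ the \emph{slope}. If $a>0$, we call $\theta=-b/a$ the \emph{threshold} and $r=a'/a$ the \emph{spread}, so that the predicted label is $\sgn(t-\theta+rg)$.

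\paragraph{Learning rules.} Fix any norm $\|\cdot\|$ on $\R^d$. For $z\in\R^n$, let $\perm(z)$ be the convex hull of the vectors obtained by permuting the coordinates of $z$.

\begin{defn}
A predictor $(w,b)$ is \emph{efficient} if there is no $(w',b')$ with $\|w'\|<\|w\|$ and $m(w',b')\in\perm(m(w,b))$.
\end{defn}

For convex $\ell:\R\to\R\cup\{\infty\}$, the sum $\sum_i\ell(z_i')$ is at most $\sum_i\ell(z_i)$ whenever $z'\in\perm(z)$. Hence every finite-valued minimizer of
\[
\frac1n\sum_{i=1}^n\ell\big(y_i(\langle w,x_i\rangle+b)\big)+\mathrm{pen}(\|w\|)
\]
is efficient, provided that $\mathrm{pen}$ is strictly increasing. This covers hard and soft margin classifiers in any norm, regularized logistic regression, and minimum-norm interpolation of the labels. Norm-constrained empirical risk minimizers are also efficient if ties are broken by smallest norm.

\section{Moreau Envelope Optimality Conditions}

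For a closed convex loss $\ell$, let $\ell_\lambda(m)=\inf_u \ell(u)+\lambda(u-m)^2$ be its Moreau envelope. The function $\psi=-\ell_\lambda'/(2\lambda)$ is the displacement applied to $m$ by the proximal map, and it is nonincreasing and $1$-Lipschitz. Our general theorem, proved in Appendix~\ref{app:main}, attaches such a function to an efficient predictor that overfits, without reference to the loss on which it was trained.

\begin{theorem}\label{thm:main}
Fix a label law with $k=1$ and $\E y\ne0$, and numbers $\Theta,h,q,\eps_0,\delta>0$. There is an $n_0$, depending only on these, such that for all $n\ge n_0$ and all $d$, $\Sigma$, $w_1^*$ and $\|\cdot\|$, the following holds with probability at least $1-\delta$. For every efficient predictor with positive slope and
\begin{equation}\label{eq:hyp}
|\theta|\le\Theta,\qquad r\le\min\{1,h\sqrt q/4\},\qquad \widehat{\err}\le\Pr\big(y(t-\theta)+rg\le-h\big)-q,
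\end{equation}
there is a nonincreasing $1$-Lipschitz function $\psi:\R\to\R$ such that, with $s=t-\theta$,
\begin{equation}\label{eq:foc}
\big|\E[y\,\psi(ys)]\big|\le\eps_0,\qquad \E[ys\,\psi(ys)]\ge-\eps_0,\qquad \psi(-h)\ge h/2 .
\end{equation}
Here the probability and expectations are over a fresh sample.
\end{theorem}

The last hypothesis in \eqref{eq:hyp} says that the predictor has fitted some points lying at depth $h$ on the wrong side of its boundary, and the last conclusion in \eqref{eq:foc} records this. The first two conclusions are optimality conditions for the intercept and the slope. The norm and the covariance affect only the slope condition, and they can push it in only one direction. The reason is that a norm ball is symmetric, so moving the slope toward zero never reduces the Gaussian width available for fitting noise. This is why the bounds below hold for all norms and covariances.

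\section{Applications}\label{sec:lower}

\subsection{Random Label Noise}

Let $y^*=\sgn(t-\tau)$, and let $y$ be $y^*$ flipped with probability $\eta<1/2$, independently of $x$. The Bayes error is $\eta$. The classes have unequal probabilities exactly when $\tau\ne0$.

\begin{theorem}\label{thm:rcn}
For every $\tau\neq0$ there is $c_\tau>0$ with the following property. Let $\eta\in(0,1/2)$, $p\in(0,1]$, $\delta>0$ and $n\ge n_0(\tau,\eta,p,\delta)$. For all $d$, $\Sigma$, $w_1^*$ and $\|\cdot\|$, with probability at least $1-\delta$, every efficient predictor satisfies
\[
\widehat{\err}(w,b)\le(1-p)\,\eta\quad\Longrightarrow\quad \err(w,b)\ge\eta+c_\tau\,p^2(1-2\eta)^3\,\eta^{2/3}.
\]
\end{theorem}

Taking $p=1$ shows that, at any noise level, no sequence of covariances, norms and convex losses makes such an interpolator consistent. The exponent $2/3$ is caused by fitting the noise, since a convex loss that does not fit it performs better.

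\begin{proposition}\label{prop:hinge}
In the same model with $d=1$ and fixed $\tau$, every minimizer of the population hinge loss has error $O(\eta)$ as $\eta\to0$.
\end{proposition}

\subsection{Adversarial Label Noise}

Mislabeled points do more damage when they lie far from the boundary. Define $t_\eta$ by $\Pr(t\ge t_\eta)=\eta$, and for small $\eta$ consider the label law
\begin{equation}\label{eq:tail}
y=+1\quad\text{if and only if}\quad \sqrt3<t<t_\eta .
\end{equation}
It has $0<\OPT\le\eta$.

\begin{theorem}\label{thm:adv}
There are absolute constants $c,\eta_0>0$ with the following property. Let the label law be \eqref{eq:tail} with $0<\eta\le\eta_0$, and let $n\ge n_0(\eta,\delta)$. For all $d$, $\Sigma$, $w_1^*$ and $\|\cdot\|$, with probability at least $1-\delta$, every efficient predictor with $\widehat{\err}(w,b)=0$ satisfies
\[
\err(w,b)\ge c\,\big(\eta\log(1/\eta)\big)^{2/3}.
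\]
\end{theorem}

\section{$\ell_2$ Benign Overfitting in the Zero-One Loss}\label{sec:upper}

We now show that both lower bounds are attained. Fix a label law with any number $k$ of indices and $\OPT>0$. Let
\[
L(w,b)=\E\big(1-y(\langle w,x\rangle+b)\big)_+^2,
\]
let $(w^\sharp,b^\sharp)$ minimize $L$, and put $\err^\sharp=\err(w^\sharp,b^\sharp)$. Let $\Sigma^\perp$ be the conditional covariance of $x$ given the indices. Consider a sequence of problems with this label law that satisfies the benign conditions of \citet{zhou22},
\begin{equation}\label{eq:benign}
\frac{n\Tr\big((\Sigma^\perp)^2\big)}{\Tr(\Sigma^\perp)^2}\to0,\qquad \frac{\|w^\sharp\|_2^2\Tr(\Sigma^\perp)}{n}\to0 .
\end{equation}
For example, one can append $n^2$ independent features of variance $n^{-2}$ to the indices. Let $(\hat w,\hat b)$ minimize $\|w\|_2$ subject to all training margins being at least $1$.

\begin{lemma}\label{lem:limit}
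The minimizer $(w^\sharp,b^\sharp)$ is unique, and $\err^\sharp$ depends only on the label law. If $(w^\sharp,b^\sharp)\ne0$ and \eqref{eq:benign} holds, then $\err(\hat w,\hat b)\to\err^\sharp$ in probability.
\end{lemma}

The zero predictor has error $1$, so the next theorem also shows that the minimizer is nonzero when $\OPT$ is small.

\begin{theorem}\label{thm:upper}
The following hold as $\eta\to0$.
\begin{enumerate}
\item For random label noise with fixed $\tau\ne0$, the boundary is displaced into the minority class, and
\[
\err^\sharp-\eta=(1+o(1))\,|\tau|^3\left(\frac{\varphi(\tau)}{24(1+\tau^2)}\right)^{1/3}\eta^{2/3}.
\]
\item Taking the supremum over all $k$ and all label laws with $0<\OPT\le\eta$,
\[
\sup\,\err^\sharp=(c_\star+o(1))\big(\eta\log(1/\eta)\big)^{2/3},\qquad c_\star=\frac{\sqrt{3/e}}{(6\sqrt{2\pi})^{1/3}} .
\]
The label law \eqref{eq:tail} attains this value.
\end{enumerate}
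\end{theorem}

Together, Theorems~\ref{thm:adv} and~\ref{thm:upper} show that $(\OPT\log(1/\OPT))^{2/3}$ is the order of the best agnostic guarantee available to an efficient interpolator. Additional indices do not help the adversary. The extremal law has a single index and a minority class of probability about $\Phi(-\sqrt3)\approx4\%$.

\section{Discussion}

Under the benign conditions, the weak features vanish from test predictions, but they still change the objective that determines the rest of the classifier. With equal classes and uniform noise, symmetry hides this change. With unequal classes it costs $\eta^{2/3}$, and no choice of norm, covariance or convex margin loss lowers that order.

Our lower bounds use Gaussian features, an unpenalized intercept, and a loss that treats the two classes alike. They do not apply to class-dependent margins or to a threshold refitted on held-out data. They also depend on the form of the noise. For example, if $\Pr(y=1\mid t)=1/(1+e^{-(t-\tau)})$, then $\psi(m)=m/(e^m-1)$ satisfies \eqref{eq:foc} at the Bayes threshold, so Theorem~\ref{thm:main} gives no obstruction. It would be interesting to characterize the label laws that admit a consistent efficient interpolator. Finally, we have not estimated $n_0$, and our upper bounds let $n\to\infty$ before $\eta\to0$. We leave the joint dependence on $n$ and $\eta$ open.

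\appendix

\section{Organization of the Appendices}

Appendix~\ref{app:prelim} collects the Gaussian tools. Theorem~\ref{thm:main} is proved in Appendix~\ref{app:main}, the results of Section~\ref{sec:lower} in Appendix~\ref{app:lower}, and those of Section~\ref{sec:upper} in Appendix~\ref{app:upper}.

\section{Preliminaries}\label{app:prelim}

\paragraph{Notation.} On $\R^n$ we use the norm $|z|_n=\|z\|_2/\sqrt n$; distances, balls and Lipschitz constants refer to it. Let $\cW(z,z')=\min_\pi|\pi z-z'|_n$, where $\pi$ ranges over permutations. This is the $2$-Wasserstein distance between the empirical laws of $z$ and $z'$. Scalar functions act on vectors coordinatewise. The letters $c$ and $C$ denote positive constants that may change from line to line.

Let $Z\in\R^{n\times d'}$, $G\in\R^n$ and $H\in\R^{d'}$ have independent standard normal entries. For a nonempty compact $S\subset\R^{d'}$, define the normalized width $\omega(S)=n^{-1/2}\,\E\sup_{v\in S}\langle H,v\rangle$.

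\paragraph{Gaussian minimax theorem.} We use the following result \citep{gordon85,thrampoulidis15}. Let $v$ and $u$ range over compact sets, let $\chi$ be continuous, and set
\begin{align*}
\mathrm{PO}&=\min_v\max_u\ \langle u,Zv\rangle+\chi(v,u),\\
\mathrm{AO}&=\min_v\max_u\ \|v\|_2\langle G,u\rangle-\|u\|_2\langle H,v\rangle+\chi(v,u).
\end{align*}
Then $\Pr(\mathrm{PO}<a)\le2\Pr(\mathrm{AO}\le a)$ for all $a$. This remains true if $\chi$ depends on a further variable that is minimized together with $v$. If both sets are convex and $\chi$ is convex in $v$ and concave in $u$, then also $\Pr(\mathrm{PO}>a)\le2\Pr(\mathrm{AO}\ge a)$.

Part (c) of the next lemma is the inner inclusion in the Dvoretzky--Milman theorem.

\begin{lemma}\label{lem:gmt}
Let $S$ be a nonempty compact convex subset of $\{\|v\|_2\le r\}$, where $r\le2$. Let $\mu\in\R^n$ and $\xi>0$. Each of the following holds with probability at least $1-Ce^{-cn\xi^2}$, for absolute constants $c,C$.
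\begin{enumerate}
\item[(a)] Fix a $1$-Lipschitz $F:\R^n\to\R$ and $\rho\in[0,r]$. For all $v\in S$ with $\|v\|_2\ge r-\rho$,
\[F(\mu+Zv)\le\E F(\mu+rG)+\omega(S)+\rho+\xi.\]
\item[(b)] Fix a nonempty compact convex $\cC\subset\R^n$. Then
\[\min_{v\in S}\dist(\mu+Zv,\cC)\le\big(\E\dist(\mu+rG,\cC)-\omega(S)\big)_++\xi.\]
\item[(c)] The set $ZS$ contains every $z$ with $|z|_n\le\omega(S)-r-\xi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\hat\omega=n^{-1/2}\sup_{v\in S}\langle H,v\rangle$. By Gaussian concentration, except with probability $Ce^{-cn\xi^2}$, each of $\hat\omega$, $|G|_n$, $F(\mu+rG)$ and $\dist(\mu+rG,\cC)$ is within $\xi/10$ of its mean. Also $\E|G|_n\le1$. It therefore suffices to bound each auxiliary problem in terms of these quantities.

(a) Since $F$ is $1$-Lipschitz,
\[-F(\mu+Zv)=\min_z\max_{\|u\|_2\le1}\ -F(z)+n^{-1/2}\langle u,\mu+Zv-z\rangle.\]
Restrict $z$ to a ball. After maximizing over $u$, the auxiliary objective is at least
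\[
-F(z)+\big|\mu+\|v\|_2G-z\big|_n-\hat\omega\ \ge\ -F(\mu+rG)-\rho|G|_n-\hat\omega .
\]
This bound does not depend on the radius of the ball, which we may therefore send to infinity.

(b) We have $\sqrt n\dist(z,\cC)=\max_{\|u\|_2\le1}\min_{z'\in\cC}\langle u,z-z'\rangle$, so the convex case of the theorem applies. In the auxiliary problem, choose the $v$ that attains $\hat\omega$. The normalized value is then at most $(\dist(\mu+\|v\|_2G,\cC)-\hat\omega)_+$. By convexity, this distance is at most the larger of $\dist(\mu+rG,\cC)$ and $\dist(\mu,\cC)$. By Jensen's inequality, $\dist(\mu,\cC)\le\E\dist(\mu+rG,\cC)$.

(c) Apply the theorem, with $Z$ transposed, to $n^{-1/2}\min_{\|u\|_2=1}\max_{v\in S}\langle u,Zv\rangle$. Up to the immaterial signs of $G$ and $H$, the auxiliary value is at least $\hat\omega-r|G|_n$. This bounds the support function of the convex set $ZS$ from below.
\end{proof}

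\paragraph{Disagreement between halfspaces.}

\begin{lemma}\label{lem:dis}
Let $t,g$ be independent standard normals and $(a,a',b)\ne0$. Let $D$ be the event that $\sgn(at+a'g+b)\ne\sgn(t-\tau)$. If $a\le0$, then $\Pr(D)\ge\Phi(-|\tau|)$. If $a>0$, then with threshold $\theta$, spread $r$ and an absolute $c>0$,
\[\Pr(D)\ge c\,\varphi(\tau)\min\Big\{|\theta-\tau|+r,\ \frac1{1+|\tau|}\Big\}.\]
\end{lemma}

\begin{proof}
If $a\le0$, the probability $f(t)$ of predicting $+1$ given $t$ is nonincreasing. Hence $\Pr(D)\ge f(\tau)\Phi(\tau)+(1-f(\tau))\Phi(-\tau)$. If $a>0$, then $\Pr(D)=\E|\Phi(\theta-rg)-\Phi(\tau)|$. With probability at least $\Phi(-1)$ we have $|\theta-rg-\tau|\ge|\theta-\tau|+r$. Within distance $1/(1+|\tau|)$ of $\tau$, the density is at least $e^{-3/2}\varphi(\tau)$.
\end{proof}

\paragraph{Two identities.} Let $s\sim\cN(-\theta,1)$, $R=|s|$ and $\hat y=\sgn s$. The density of $R$ at $u>0$ is $\varphi(\theta+u)+\varphi(\theta-u)$, and
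\begin{equation}\label{eq:tanh}
\E[\hat y\mid R]=-\tanh(\theta R).
\end{equation}
For any label $y\in\{\pm1\}$ and any function $\psi$, checking the two cases gives
\begin{equation}\label{eq:split}
y\,\psi(ys)=\hat y\,\psi(R)-\hat y\,\Gamma\,\mathbf 1\{y\ne\hat y\},\qquad \Gamma=\psi(R)+\psi(-R).
\end{equation}
If $\psi$ is nonincreasing and $1$-Lipschitz, then $|\Gamma|\le2|\psi(0)|+R$.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Because the norm is arbitrary, a linear change of variables reduces us to $\Sigma=I$ and $w_1^*=e_1$. Write $x_i=(t_i,x_i^\perp)$ and let $Z$ have rows $y_ix_i^\perp$. Its entries are independent standard normals, independent of $(t_i,y_i)_{i\le n}$. Draw an independent $\tilde G\sim\cN(0,I_n)$ and set
\[
\mu(\alpha,\theta)=\big(y_i(\alpha t_i-\theta)\big)_{i\le n},\qquad \tilde m(\alpha,\theta,r)=\mu(\alpha,\theta)+r\tilde G .
\]
The predictor $((\alpha,v),-\theta)$ has training margins $\mu(\alpha,\theta)+Zv$. The vector $\tilde m(\alpha,\theta,\|v\|_2)$ serves as a sample of its test margins.

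In this appendix, the constants $C,M,M'$ depend only on the label law and on $\Theta,h,q$. The number $\eps>0$ is sufficiently small in terms of these and $\eps_0$, and $\kappa=\sqrt\eps$. We may assume $q\le1$.

\paragraph{Step 1: the low-dimensional event.} By the Arzel\`a--Ascoli theorem, the $1$-Lipschitz functions $P$ with $|P(0)|\le M'$ have a finite $\eps$-net $\mathcal P$ for the distance $\sup_u|P(u)-P'(u)|/(1+u^2)$. For large $n$, with probability at least $1-\delta/2$, the following hold for all $\alpha\in[0,1]$, $|\theta|\le\Theta+1$ and $r\in[0,2]$, where $\tilde m=\tilde m(\alpha,\theta,r)$.
\begin{enumerate}
\item[(L1)] The empirical fourth moments of $t_i$ and $\tilde G_i$ are at most $4$, and the mean label $\bar y$ has $|\bar y|\ge|\E y|/2$.
\item[(L2)] $\E_G\,\cW(\mu(\alpha,\theta)+rG,\tilde m)\le\eps$.
\item[(L3)] For every $1$-Lipschitz $\psi$ with $|\psi(0)|\le M'$, the sample means of $y_i\psi(\tilde m_i)$, $y_it_i\psi(\tilde m_i)$ and $\mathbf 1\{\tilde m_i\le-h\}$ are within $\eps$ of their expectations.
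\end{enumerate}
These are laws of large numbers for the fixed law of $(t,y,g)$. In (L2), both vectors are samples from one law with finite variance, and the left side is Lipschitz in the parameters. In (L3), finite nets handle the first two averages, and the third is an average over a VC class. We condition on $(t_i,y_i,\tilde G_i)_{i\le n}$ satisfying (L1)--(L3).

\paragraph{Step 2: the high-dimensional event.} For each $\bar r\in\eps\mathbb Z\cap(0,2]$, consider the sets
\[S(B)=\{v:\|(1,v)\|\le B,\ \|v\|_2\le\bar r\}.\]
They are nonempty for $B$ in some interval $[B_0,\infty)$. On it, $\omega(S(B))$ is bounded, nondecreasing and concave. It is right-continuous by compactness, and hence continuous. We can therefore choose $B_0<B_1<\dots<B_{j_{\max}}=\infty$ so that the widths $\omega_j$ of $S_j=S(B_j)$ increase in steps of exactly $\eps$, except that the last step may be smaller.

For $\alpha\in[0,1]$, define the Minkowski combination
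\[S_j^\alpha=\tfrac{1+\alpha}2S_j+\tfrac{1-\alpha}2(-S_j).\]
It is convex and lies in $\{\|v\|_2\le\bar r\}$. Since the Gaussian law and the norm are both symmetric,
\begin{equation}\label{eq:sym}
\omega(S_j^\alpha)=\omega_j,\qquad \|(\alpha,v)\|\le B_j\quad\text{for all }v\in S_j^\alpha .
\end{equation}
We apply Lemma~\ref{lem:gmt} with radius $\bar r$ in the following instances.
\begin{enumerate}
\item[(H1)] For every $j$, with $\xi=\eps(1+\omega_j)$: part (a) for $S_j$ with $F=|\cdot|_n$, $\mu=0$ and $\rho=\bar r$, and part (c) for $S_j^0$.
\item[(H2)] For $\omega_j\le M+1$, with $\xi=\eps$: part (a) for $S_j$ with $F=\cW(\cdot,\tilde m(1,\theta,\bar r))$, $\mu=\mu(1,\theta)$ and $\rho=\eps$.
\item[(H3)] For $\omega_j\le M+1$, with $\xi=\eps$: part (b) for the set $(1-2\kappa)S_j^{\alpha/(1-2\kappa)}$ with $\mu=\mu(\alpha,\theta')$ and target $\perm(P(\tilde m(1,\theta,\bar r)))$.
\end{enumerate}
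Here $P\in\mathcal P$, while $\theta,\theta'\in[-\Theta-1,\Theta+1]$ and $\alpha\in[0,1-2\kappa]$ range over multiples of $\eps$. The number of instances in (H2) and (H3) is bounded independently of $n$, $d$ and the norm. In (H1) we have $\omega_j\ge(j-1)\eps$, so the sum of the failure probabilities tends to zero at a rate depending only on $\eps$. Thus, for $n\ge n_0$, all instances hold with probability at least $1-\delta/2$. The rest of the proof is deterministic.

Take an efficient predictor with positive slope that satisfies \eqref{eq:hyp}. Positive rescaling preserves these properties, so we may write it as $((1,v),-\theta)$ with $r=\|v\|_2$. Let $\hat m$ be its margin vector, and put
\[\tilde m=\tilde m(1,\theta,r),\qquad \cC=\perm(\hat m),\qquad B=\|(1,v)\|>0.\]
Choose $\bar r$ with $\bar r-\eps\le r\le\bar r$, and then $j$ with $B_j\le B<B_{j+1}$. Write $\omega=\omega_j$. Note that $v\in S_{j+1}$ and $\omega_{j+1}\le\omega+\eps$.

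\paragraph{Step 3: the width is bounded.} Let $\bar m$ be the mean coordinate of $\hat m$. By (H1), $|\bar m|\le|\hat m|_n\le(1+\eps)\omega+C$. The constant vector with entries $\bar m$ belongs to $\cC$. It is the margin vector of $((0,v'),\bar m\bar y)$ if
\[Zv'=\big(\bar m(1-\bar yy_i)\big)_{i\le n},\]
and the right side has norm $|\bar m|\sqrt{1-\bar y^2}$. By (H1), this equation has a solution $v'\in(1-\kappa)S_j^0$ whenever
\[\big((1+\eps)\omega+C\big)\sqrt{1-\bar y^2}\le(1-\kappa)\big((1-\eps)\omega-3\big).\]
By (L1), we can fix $M$ so that this inequality holds for all $\omega>M$ and all small $\eps$. Such a solution would have $\|(0,v')\|\le(1-\kappa)B$ by \eqref{eq:sym}, contradicting efficiency. Hence $\omega\le M$.

\paragraph{Step 4: construction of $\psi$.} By (H2) and (L2), after rounding $\theta$ to the grid, there is a permutation $\pi$ with
\begin{equation}\label{eq:gen}
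|\pi\hat m-\tilde m|_n\le\omega+C\eps .
\end{equation}
By \eqref{eq:hyp} and (L3), the set $I=\{i:\tilde m_i\le-h,\ (\pi\hat m)_i>0\}$ has at least $qn/2$ elements. So \eqref{eq:gen} gives $\omega\ge h\sqrt{q/2}-C\eps$. Since $\bar r\le h\sqrt q/4+\eps$, (H1) now shows that
\begin{equation}\label{eq:ball}
ZS_j^0\supseteq\{z:|z|_n\le h\sqrt q/4\}.
\end{equation}

Let $z$ be the projection of $\tilde m$ onto $\cC$. Exchanging coordinates $i$ and $l$ of $z$ gives another point $z'\in\cC$. The inequality $\langle\tilde m-z,z'-z\rangle\le0$ then reads
\[(z_i-z_l)^2\le(z_i-z_l)(\tilde m_i-\tilde m_l).\]
By linear interpolation, $z=P(\tilde m)$ for some nondecreasing $1$-Lipschitz $P:\R\to\R$. The function $\psi_0(u)=P(u)-u$ is nonincreasing and $1$-Lipschitz. Since $\pi\hat m\in\cC$,
\begin{equation}\label{eq:proj}
|\psi_0(\tilde m)|_n^2+|\pi\hat m-z|_n^2\le|\pi\hat m-\tilde m|_n^2\le\omega^2+C\eps .
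\end{equation}
In particular, $|P(0)|=|\psi_0(0)|\le|\psi_0(\tilde m)|_n+|\tilde m|_n$ is bounded by a constant, which we take as $M'$.

\paragraph{Step 5: the use of efficiency.} We claim that
\begin{equation}\label{eq:claim}
|z-\tilde m(\alpha,\theta',r)|_n\ge(1-2\kappa)\omega\qquad\text{whenever }\alpha\in[0,1-2\kappa]\text{ and }|\theta'-\theta|\le1 .
\end{equation}
Suppose this fails for some $\alpha,\theta'$. Round $\alpha,\theta,\theta'$ toward zero to grid values $\alpha_0,\theta_0,\theta_0'$, and round $P$ to $P_0\in\mathcal P$. By (L1), the vector $z_0=P_0(\tilde m(1,\theta_0,\bar r))$ is within $C\eps$ of $z$. The distance to $\perm(z_0)$ is $1$-Lipschitz for $\cW$, so (L2) gives
\[\E_G\dist\big(\mu(\alpha_0,\theta_0')+\bar rG,\ \perm(z_0)\big)\le(1-2\kappa)\omega+C\eps .\]
Every point of $\perm(z_0)$ is within $C\eps$ of $\perm(z)\subseteq\cC$. Therefore (H3) provides $v'\in(1-2\kappa)S_j^{\alpha_0/(1-2\kappa)}$ with
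\[\dist(\mu(\alpha_0,\theta_0')+Zv',\cC)\le C\eps.\]
For small $\eps$ we have $C\eps\le\kappa h\sqrt q/4$. By \eqref{eq:ball}, there is then $v''\in\kappa S_j^0$ with $\mu(\alpha_0,\theta'_0)+Z(v'+v'')\in\cC$. But \eqref{eq:sym} gives
\[\|(\alpha_0,v'+v'')\|\le(1-2\kappa)B+\kappa B<B,\]
which contradicts efficiency. This proves \eqref{eq:claim}.

\paragraph{Step 6: conclusion.} Put $\lambda_1=1-\alpha$ and $\lambda_2=\theta'-\theta$. By (L1), the restriction $\lambda_1\ge2\kappa$ in \eqref{eq:claim} can be removed at a cost of $C\kappa$. Thus, for all $\lambda_1\in[0,1]$ and $|\lambda_2|\le1$,
\[\frac1n\sum_{i=1}^n\big(\psi_0(\tilde m_i)+y_i(\lambda_1t_i+\lambda_2)\big)^2\ge\omega^2-C\kappa .\]
Subtracting \eqref{eq:proj} yields
\[\frac2n\sum_{i=1}^n\psi_0(\tilde m_i)\,y_i(\lambda_1t_i+\lambda_2)+C(\lambda_1^2+\lambda_2^2)\ge|\pi\hat m-z|_n^2-C\kappa .\]
Take $(\lambda_1,\lambda_2)=(0,\pm\sqrt\kappa)$ and $(\sqrt\kappa,0)$, and apply (L3). With $\psi(u)=\E\psi_0(u+rg)$ and $s=t-\theta$, we obtain
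\[|\E[y\psi(ys)]|\le C\sqrt\kappa,\qquad \E[yt\,\psi(ys)]\ge-C\sqrt\kappa .\]
Since $|\theta|\le\Theta$, the first two parts of \eqref{eq:foc} follow for small $\eps$.

Taking $\lambda_1=\lambda_2=0$ gives $|\pi\hat m-z|_n^2\le C\kappa$. For $i\in I$ we have $(\pi\hat m)_i-z_i\ge-P(-h)$, and so $P(-h)\ge-C\sqrt\kappa$. Consequently
\[\psi(-h)\ge\psi_0(-h)-r\ge h-C\sqrt\kappa-h/4\ge h/2.\]
Finally, $\psi$ is nonincreasing and $1$-Lipschitz because $\psi_0$ is. \qed

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

By symmetry we may assume $\tau>0$ in Theorem~\ref{thm:rcn}. In Theorem~\ref{thm:adv} we put $\tau=\sqrt3$. Constants in this appendix depend only on $\tau$. We write
\[s=t-\theta,\quad R=|s|,\quad \hat y=\sgn s,\quad y^*=\sgn(t-\tau),\quad \Delta=|\theta-\tau|,\quad D=\{\hat y\ne y^*\}.\]
Then $\Pr(D)\le\Delta$, and $R\le\Delta$ on $D$.

For $\theta\in[\tau/2,2\tau]$, let $\beta=\E\tanh(\theta R)/\E R$. This lies in $(0,\theta)$ and is continuous in $\theta$. Define the linear functional
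\[\cI(Q)=\E\big[Q(R)\big(\tanh(\theta R)-\beta R\big)\big].\]

\begin{lemma}\label{lem:rigid}
If $\theta\in[\tau/2,2\tau]$ and $Q$ is nonincreasing and $1$-Lipschitz, then
\begin{align}
\cI(Q)&\ge c\,\big(Q(0)-Q(1)\big)^3+c\int_1^\infty|Q'(u)|\,\E[1+R;\,R>u]\,du,\label{eq:rigid1}\\
|Q(0)|&\le C\Big(\big|\E[Q(R)\tanh(\theta R)]\big|+\cI(Q)+\cI(Q)^{1/3}\Big).\label{eq:rigid2}
\end{align}
\end{lemma}

\begin{proof}
The function $V(u)=\tanh(\theta u)-\beta u$ is strictly concave on $[0,\infty)$, with $V(0)=0$, $V'(0)>0$ and $\E V(R)=0$. It therefore changes sign exactly once, from positive to negative. Hence
\[U(u):=\E[V(R);R\le u]=-\E[V(R);R>u]>0\qquad(u>0).\]
We have $U(u)/u^2\to(\theta-\beta)\varphi(\theta)$ as $u\to0$, and $-V(u)\ge\beta u-1$ for all $u$. By compactness, uniformly in $\theta$,
\[U(u)\ge cu^2\quad(u\le1),\qquad U(u)\ge c\,\E[1+R;R>u]\quad(u\ge1).\]
Fubini's theorem gives $\cI(Q)=\int_0^\infty|Q'(u)|U(u)\,du$. Since $|Q'|\le1$, we also have $\int_0^1u^2|Q'(u)|\,du\ge(Q(0)-Q(1))^3/3$. This proves \eqref{eq:rigid1}. The same bounds on $U$ give
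\begin{align*}
\E\big[|Q(R)-Q(1)|\tanh(\theta R)\big]
&=\int_0^1|Q'(u)|\,\E[\tanh(\theta R);R\le u]\,du\\
&\quad+\int_1^\infty|Q'(u)|\,\E[\tanh(\theta R);R>u]\,du\ \le\ C\,\cI(Q).
\end{align*}
So $|Q(1)|\le C(|\E[Q(R)\tanh(\theta R)]|+\cI(Q))$. Combining this with \eqref{eq:rigid1} proves \eqref{eq:rigid2}.
\end{proof}

We will use the lemma as follows. Let $\nu,\zeta\ge0$, with $\nu$ below a sufficiently small constant, and let $J=2|Q(0)|\nu+\nu^2+\zeta$. Then
\begin{equation}\label{eq:self}
\big|\E[Q(R)\tanh(\theta R)]\big|+\cI(Q)\le CJ\quad\Longrightarrow\quad J\le C'(\nu^{3/2}+\zeta).
\end{equation}
Indeed, \eqref{eq:rigid2} gives $J\le C\nu(J+J^{1/3})+\nu^2+\zeta$, and Young's inequality gives $C\nu J^{1/3}\le J/4+C'\nu^{3/2}$.

\begin{proof}[Proof of Theorem~\ref{thm:rcn}]
Put $K=p^3(1-2\eta)^3\eta$. Let $c_1>0$ be small in terms of $\tau$; the constants below do not depend on it. We work on the event of Theorem~\ref{thm:main} with
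\[\Theta=2\tau,\qquad h=p/4,\qquad q=p\eta/2,\qquad \eps_0=c_1^{3/2}K.\]
Suppose an efficient predictor has $\widehat{\err}\le(1-p)\eta$ and $\err<\eta+(1-2\eta)c_1K^{2/3}$. It then disagrees with $y^*$ with probability less than $c_1K^{2/3}$. By Lemma~\ref{lem:dis}, its slope is positive and
\[\Delta+r\le Cc_1K^{2/3}.\]
As $K^{2/3}\le(p^3\eta)^{1/2}$, for small $c_1$ this gives $\theta\in[\tau/2,2\tau]$, $r\le h\sqrt q/4$ and $\Delta+r\le p/4$. A flipped point has $ys\le-|t-\tau|+\Delta$, and $|t-\tau|$ has density at most $1$. Therefore
\[\Pr(ys+rg\le-h)\ge\eta(1-h-\Delta-r)\ge\eta(1-p/2).\]
So \eqref{eq:hyp} holds, and there is a function $\psi$ satisfying \eqref{eq:foc}.

Let $Q(u)=(1-\eta)\psi(u)-\eta\psi(-u)$. This function is nonincreasing and $1$-Lipschitz, and $\E[y\psi(ys)\mid t]=y^*Q(y^*s)$. Set $J=2|Q(0)|\Delta+\Delta^2+\eps_0$. Apply \eqref{eq:split} to the label $y^*$ and the function $Q$, and use \eqref{eq:tanh}. The first two parts of \eqref{eq:foc} then give
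\[\big|\E[Q(R)\tanh(\theta R)]\big|\le J,\qquad \E[R\,Q(R)]\ge-J .\]
Thus $\cI(Q)\le(1+\beta)J$. By \eqref{eq:self} and \eqref{eq:rigid2},
\[J\le Cc_1^{3/2}K,\qquad |Q(0)|\le CJ^{1/3}.\]

We now bound $J$ from below. If $\psi(0)\ge h/4$, then $Q(0)=(1-2\eta)\psi(0)$ gives $J\ge c(1-2\eta)^3p^3$. Otherwise $\psi(-1)-\psi(0)\ge\psi(-h)-\psi(0)\ge h/4$. Applying \eqref{eq:rigid1} to $\psi$ and to $u\mapsto-\psi(-u)$ then gives $\cI(Q)\ge c\eta p^3$. In both cases $J\ge cK$, which is a contradiction for small $c_1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hinge}]
The predictor $(t-\tau)/\sqrt\eta$ has hinge risk at most $C\sqrt\eta$. The error of a minimizer is at most its hinge risk. By Lemma~\ref{lem:dis}, the minimizer is therefore $(t-\theta)/\gamma$ with $\gamma>0$ and $\Delta\le C\sqrt\eta$. Its risk is at least $\Pr(R\le\gamma/2)/2$, so $\gamma\le C\sqrt\eta$.

Optimality of the intercept gives $\E[y\psi(ys)]=0$ for $\psi(u)=\mathbf 1\{u<\gamma\}$. In \eqref{eq:split} we now have $1\le\Gamma\le2$, and $\hat y$ is constant on $D$. With $N=\{y\ne y^*\}$, it follows that
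\[\Pr(D\setminus N)\le2\Pr(N)+\big|\E[\psi(R)\tanh(\theta R)]\big|\le2\eta+C\gamma^2\le C\eta .\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adv}]
Let $\Lambda=\log(1/\eta)$, so that $t_\eta^2=(2+o(1))\Lambda$. We choose a small $c_1>0$ first and then a small $\eta_0$. We work on the event of Theorem~\ref{thm:main} with $\Theta=2\tau$, $h=t_\eta/2$, $q=\eta/2$ and $\eps_0=\eta$.

Suppose an efficient predictor has $\widehat{\err}=0$ and $\err<c_1(\eta\Lambda)^{2/3}$. By Lemma~\ref{lem:dis}, its slope is positive and $\Delta+r\le Cc_1(\eta\Lambda)^{2/3}$, which is $o(h\sqrt q)$. On $N=\{t\ge t_\eta\}$ we have $y=-1$, $\hat y=1$ and $R\ge h$. So $\Pr(ys+rg\le-h)\ge\eta/2$, hypothesis \eqref{eq:hyp} holds, and there is a function $\psi$ satisfying \eqref{eq:foc}. Define
\[\nu=\Delta+\eta\sqrt\Lambda,\qquad J=2|\psi(0)|\nu+\nu^2+\eta\sqrt\Lambda,\]
\[X=\E[(1+\beta R)\psi(-R);N],\qquad X'=\E[(1+\beta R)|\psi(R)|;N].\]
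On $N$ we have $\psi(-R)\ge h/2$, and so $X\ge c\eta\Lambda$.

To bound $X'$, note that $|\psi(R)|\le|\psi(0)|+1+\int_1^R|\psi'|$ on $N$. We have $\E[1+\beta R;N]\le C\eta\sqrt\Lambda$, and $\Pr(N\mid R)\le e^{-2\theta h}$ by \eqref{eq:tanh}. Using \eqref{eq:rigid1} for the integral, we get for small $\eta$
\[X'\le CJ+Ce^{-2\theta h}\,\cI(\psi)\le CJ+\cI(\psi)/2 .\]

The event $\{y\ne\hat y\}$ is the disjoint union of $D$ and $N$. By \eqref{eq:tanh} and \eqref{eq:split}, the first two parts of \eqref{eq:foc} give
\[\big|\E[\psi(R)\tanh(\theta R)]+\E[\Gamma;N]\big|\le J,\qquad \E[R\psi(R)]-\E[R\Gamma;N]\ge-J .\]
Subtracting $\beta$ times the second inequality from the first gives $\cI(\psi)+X\le X'+CJ$. Hence $\cI(\psi)$, $X$ and $X'$ are all at most $CJ$. By the first inequality, so is $|\E[\psi(R)\tanh(\theta R)]|$. Now \eqref{eq:self} yields
\[c\eta\Lambda\le X\le CJ\le C\big(\nu^{3/2}+\eta\sqrt\Lambda\big)\le\big(Cc_1^{3/2}+o(1)\big)\eta\Lambda,\]
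a contradiction.
\end{proof}

\section{Proofs for Section~\ref{sec:upper}}\label{app:upper}

\subsection{Convergence of the Error}

We use Corollary~3 of \citet{zhou22}, which for fixed $k$ states the following. Assume \eqref{eq:benign}, and assume that the fourth root of the fourth moment of the squared hinge loss is at most a fixed multiple of $L(w,b)$, uniformly in $(w,b)$ and $n$. Then $L(\hat w,\hat b)/L(w^\sharp,b^\sharp)\to1$ in probability.

\begin{proof}[Proof of Lemma~\ref{lem:limit}]
A prediction is an affine function of the $k$ indices and of one independent standard normal $g$. Let $\vartheta\in\R^{k+2}$ be its coefficient vector and $m_\vartheta$ its test margin. Both $L$ and $\err$ are functions of $\vartheta$ determined by the label law.

For $\vartheta\ne0$ we have $\Pr(m_\vartheta<0)\ge\OPT>0$. By compactness and homogeneity, $\E(-m_\vartheta)_+^2\ge c\|\vartheta\|_2^2$. Since $(1-m)_+^2\ge\mathbf 1\{m\le0\}+(-m)_+^2$, we get
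\[L(\vartheta)\ge c(1+\|\vartheta\|_2^2).\]
This proves that $L$ is coercive. Together with Gaussian moment bounds, it also verifies the moment assumption above.

By strict convexity of the square, two minimizers have the same $(1-m_\vartheta)_+$ almost surely. Their predictions then agree on a set of positive measure, so they coincide. The symmetry $g\mapsto-g$ shows that the minimizer $\vartheta^\sharp$ does not involve $g$. The cited corollary, coercivity and uniqueness imply that the coefficient vector of $(\hat w,\hat b)$ converges to $\vartheta^\sharp$ in probability. Finally, $\err$ is continuous away from $\vartheta=0$.
\end{proof}

\subsection{The Upper Bound in Theorem~\ref{thm:upper}}

We work with the indices, so that $x\sim\cN(0,I_k)$. Let $\Lambda=\log(1/\eta)$. All estimates are uniform in $k$ and in the label law. We write $f\sim f'$ if $f/f'\to1$. We write $\epsilon$ for any quantity bounded by a fixed positive power of $\eta$ when $\eta$ is small, so that powers of $\Lambda$ can be absorbed into $\epsilon$.

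Let $y^*=\sgn s^*$ be an optimal halfspace, where $s^*=\langle u^*,x\rangle-\tau$ and $\|u^*\|_2=1$; constant classifiers correspond to $|\tau|=\infty$. Let $N=\{y\ne y^*\}$, so that $\Pr(N)\le\eta$. For any two independent standard normals $g_1,g_2$, however they are related to $N$,
\begin{equation}\label{eq:budget}
\E[g_1^2+g_2^2;N]\le2\Lambda\eta+\E(g_1^2+g_2^2-2\Lambda)_+=2\eta(\Lambda+1).
\end{equation}

\paragraph{Localization.} Recall that $\err^\sharp\le\min L$. If $\Phi(-|\tau|)\le\eta^{3/4}$, a constant predictor shows that $\min L\le4(\eta+\eta^{3/4})=o(\eta^{2/3})$, and we are done. We may thus assume that $\Phi(-|\tau|)>\eta^{3/4}$. Then $|\tau|\le\sqrt{2\Lambda}$ and $\varphi(\tau)\ge c\eta^{3/4}$. By \eqref{eq:budget}, the predictor $\eta^{-1/12}s^*$ shows that
\[\min L\le C\varphi(\tau)\eta^{1/12}+C\eta^{5/6}\Lambda\le\epsilon\,\varphi(\tau).\]
The minimizer therefore disagrees with $y^*$ with probability at most $\epsilon\varphi(\tau)$, whereas $\Phi(-|\tau|)\ge c\varphi(\tau)/(1+|\tau|)$. By Lemma~\ref{lem:dis}, the minimizer has the form $s/\gamma$ with
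\[s=\langle u,x\rangle-\theta,\qquad\|u\|_2=1,\qquad\gamma>0,\]
and both $|\theta-\tau|$ and the angle $\alpha$ between $u$ and $u^*$ are at most $\epsilon$. In particular, $\varphi_\theta:=\varphi(\theta)\sim\varphi(\tau)$. Let $R=|s|$, $\hat y=\sgn s$ and $D=\{\hat y\ne y^*\}$. Since $\min L\ge\Pr(R\le\gamma/2)/4$, we also have $\gamma\le\epsilon$.

Write
\[s^*/\cos\alpha=s+\sigma A,\qquad A=a_1g+a_0,\qquad a_1^2+a_0^2=1,\]
where $g$ is a standard normal coordinate of $x$ orthogonal to $u$ and $0\le\sigma\le\epsilon$. If $\alpha=0$, take $a_1=0$ and let $g$ be an independent standard normal. On $D$ we have $R\le\sigma|A|$ and $\hat yA=-|A|$. Moreover, $\Pr(D\mid g)=|\Phi(\theta-\sigma A)-\Phi(\theta)|$. Since $\sigma(1+|\theta|)\le\epsilon$,
\begin{equation}\label{eq:wedge}
\E[|A|^j;D]=(1+o(1))\,\varphi_\theta\,\sigma\,\E|A|^{j+1}\qquad(j=0,1,2).
\end{equation}
As $\E|A|\le1$, it follows that $\err^\sharp\le\eta+(1+o(1))\varphi_\theta\sigma$.

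\paragraph{Optimality conditions.} Let $\psi(m)=(\gamma-m)_+$, for which $\max\{2\gamma,R\}\le\Gamma\le2\gamma+R$. The gradient of $L$ vanishes at the minimizer. By \eqref{eq:split}, every affine function $f$ of $x$ therefore satisfies
\begin{equation}\label{eq:stat}
\E[\hat y\psi(R)f]=\E[\hat y\Gamma f;D\setminus N]+\E[\hat y\Gamma f;N\setminus D].
\end{equation}
Define
\[T=\E[R\psi(R)]\sim\varphi_\theta\gamma^3/3,\qquad X=\E[R^2;N\setminus D],\qquad Y=\E[g^2;N\setminus D].\]
Taking $f=s$ in \eqref{eq:stat}, and using \eqref{eq:wedge} and the Cauchy--Schwarz inequality, gives
\begin{equation}\label{eq:scale}
X\le T\le X+2\gamma\sqrt{X\eta}+C\varphi_\theta(\gamma\sigma^2+\sigma^3).
\end{equation}
Next take $f=A$. Since $g$ is independent of $s$, \eqref{eq:tanh} shows that the left side of \eqref{eq:stat} is at most $|a_0\theta|T$ in absolute value. Hence
\[2\gamma\,\E[|A|;D]\le2\gamma\,\E[|A|;N]+|a_1|\sqrt{XY}+\sqrt{X\eta}+|a_0\theta|T .\]
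Using \eqref{eq:budget}, \eqref{eq:wedge}, $X\le T$ and $a_1^2+a_0^2=1$, we obtain
\begin{equation}\label{eq:shift}
(1-o(1))\,\varphi_\theta\sigma\le C\eta\sqrt\Lambda+\frac{\sqrt T}{2\gamma}\Big(\sqrt{Y+\theta^2T}+\sqrt\eta\Big).
\end{equation}

\paragraph{The leading constant.} Since $Y\le C\eta\Lambda$ and $\theta^2\le C\Lambda$, \eqref{eq:shift} implies
\[\varphi_\theta\sigma\le C\sqrt\Lambda\,\big(\eta+\sqrt{\varphi_\theta\gamma\eta}+\varphi_\theta\gamma^2\big).\]
If $\varphi_\theta\gamma\le\eta\Lambda^3$, then $\err^\sharp=O(\eta\Lambda^4)$, and we are done. Otherwise the last display gives $\sigma=o(\gamma)$, and we also have $\gamma^2\eta=o(T)$. With \eqref{eq:scale}, this shows that
\begin{equation}\label{eq:TX}
\sigma=o(\gamma)\quad\text{and}\quad X\sim T\sim\varphi_\theta\gamma^3/3\qquad\text{when }\varphi_\theta\gamma>\eta\Lambda^3.
\end{equation}
By \eqref{eq:budget} and the triangle inequality,
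\[X+Y\le(1+o(1))\,2\eta\Lambda\,\big(1+|\theta|/\sqrt\Lambda\big)^2 .\]
Substitute this bound and $\sqrt T/\gamma\sim X^{1/6}(\varphi_\theta/3)^{1/3}$ into \eqref{eq:shift}. The result is
\[
\err^\sharp\le C\eta\sqrt\Lambda+(1+o(1))\Big(\frac{\varphi(\theta)}6\Big)^{1/3}\max\{1,|\theta|\}\Big(1+\frac{|\theta|}{\sqrt\Lambda}\Big)^{4/3}(\eta\Lambda)^{2/3}.
\]
The function $e^{-\theta^2/6}\max\{1,|\theta|\}$ has maximum $\sqrt{3/e}$, attained at $|\theta|=\sqrt3$. Because of its Gaussian decay, the factor $(1+|\theta|/\sqrt\Lambda)^{4/3}$ changes this maximum by $o(1)$. Thus $\err^\sharp\le(c_\star+o(1))(\eta\Lambda)^{2/3}$.

\subsection{The Two Exact Asymptotics}

Now let $k=1$, fix $\tau\ne0$, and consider either random label noise or the law \eqref{eq:tail} with $\tau=\sqrt3$. The argument above used only $\Pr(N)\le\eta$, so it applies with $s^*=t-\tau$. Here $s=t-\theta$ and $\sigma=|\theta-\tau|\le\epsilon$.

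Put $X_0=\E[(t-\tau)^2;N]$, which is at least $\eta$ in both cases. We have $|\sqrt X-\sqrt{X_0}|\le\sigma\sqrt\eta$, so $X\sim X_0$. Since $T\ge X$, it follows that $\gamma\ge c\eta^{1/3}$. Thus \eqref{eq:TX} applies, and
\[T\sim X_0,\qquad \gamma\sim\big(3X_0/\varphi(\tau)\big)^{1/3}.\]

Take $f=1$ in \eqref{eq:stat}. By \eqref{eq:tanh}, the left side is $-(\tau+o(1))T$. On $D$ we have $R\le\sigma\le\gamma$ and hence $\Gamma=2\gamma$. So the first term on the right is $-2\gamma(\Phi(\theta)-\Phi(\tau))+o(\eta)$. Since $|\hat y\Gamma-s|\le2\gamma$, the second term is $\E[t-\tau;N]+o(\eta)$. Therefore
\[\Phi(\theta)-\Phi(\tau)=\frac{\tau X_0+\E[t-\tau;N]+o(X_0)}{2\,\big(3X_0/\varphi(\tau)\big)^{1/3}} .\]

For random label noise, $X_0=(1+\tau^2)\eta$ and $\E[t-\tau;N]=-\tau\eta$. The numerator is $(\tau^3+o(1))\eta$, so $\theta-\tau$ has the sign of $\tau$. Since $\err^\sharp-\eta=(1-2\eta)|\Phi(\theta)-\Phi(\tau)|$, this proves the first part of Theorem~\ref{thm:upper}.

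For the law \eqref{eq:tail}, we have $X_0\sim2\eta\Lambda$ and $\E[t-\tau;N]=O(\eta\sqrt\Lambda)$. Hence
\[\err^\sharp\ge|\Phi(\theta)-\Phi(\tau)|-\eta\sim\sqrt3\,\Big(\frac{\varphi(\sqrt3)}6\Big)^{1/3}(\eta\Lambda)^{2/3}=c_\star(\eta\Lambda)^{2/3}.\]
This matches the upper bound and proves the second part. \qed

\end{document}
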